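# Exact asymptotic minimax risk in a periodic regression model with errors in variables and a smooth monotone design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $f$ from $Y_i=f(g(i/n))+\varepsilon_i$ and $Z_i=g(i/n)+\sigma\nu_i$, where the errors are independent standard normal, $\sigma$ is fixed and known, and the design $g$ is unknown. The functions $f$ and $g-\mathrm{id}$ are periodic and lie in Sobolev balls of orders $\beta,\beta_X>3/2$, and $g'$ is bounded away from zero. We prove a lower bound for the $L_2$ risk with the exact asymptotic constant, and attain it with one estimator that does not know the two balls. If $\beta_X>\beta$, the constant is Pinsker's constant for a known design. If $\beta_X<\beta$, the noise variance is in effect multiplied by $1+\sigma^2f'^2$. At $\beta_X=\beta$ a new constant appears. When $\beta_X\le\beta$ and the design is near a fixed interior point of its ball, the errors in variables leave the minimax constant over the whole ball for $f$ unchanged if and only if $\sigma$ does not exceed an explicit critical value.

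*AMS Subject Classification:* Primary 62G08. Secondary 62C20, 62G20.

*Keywords:* errors-in-variables model, minimax lower bound, Pinsker constant, adaptive estimation

## 1 Introduction

Suppose that a response depends on a regressor which varies smoothly in time and is recorded with noise:

$$Y_i=f\big(g(i/n)\big)+\varepsilon_i,\qquad Z_i=g(i/n)+\sigma\nu_i,\qquad i=1,\dots,n. \tag{1.1}$$

Both functions are unknown, and $f$ is the target. For an unstructured design, normal errors in the regressor allow only logarithmic rates (Fan and Truong, 1993). Belomestny, Klochkov and Spokoiny (2016), cited below as BKS, showed that a smooth design removes this obstacle. By their Proposition 2.6, a sieve maximum likelihood estimator converges at the rate $n^{-\beta/(2\beta+1)}$ when $f$ has Sobolev smoothness $\beta>5/2$ and $g$ has smoothness $\beta_X>3/2$.

This is already the rate for a known design, so it cannot be improved. It involves neither $\sigma$ nor $\beta_X$, and hence does not tell us what the measurement errors cost or what the smoothness of the design is worth. Both answers lie in the constant. We determine that constant for normal errors, periodic Sobolev classes with $\beta,\beta_X>3/2$, and increasing designs.

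The mechanism is as follows. Add a small oscillation $u$ to $f$, and at the same time subtract $c\,u\circ g$ from $g$. To first order, the means of $Y$ and $Z$ move by $(1-cf')u$ and $-cu$. One observation therefore carries information

$$(1-cf')^2+c^2/\sigma^2 \tag{1.2}$$

about $u$. This equals $1$ at $c=0$, and its minimum over $c$ is $(1+\sigma^2f'^2)^{-1}$. The minimum is available only if the design class can accommodate an oscillation as rough as $u$. This gives three regimes, with the transition at $\beta_X=\beta$. In the critical regime the least favourable $c$ depends on both location and frequency.

There is also a trade-off within $f$. A steep function amplifies the errors in $Z$, but its slope uses up Sobolev norm that could have been spent on undetectable oscillations. For small $\sigma$ a slope is not worth having, and the errors then have no first-order effect on the risk over the whole ball. We find the value of $\sigma$ at which this changes.

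Exact constants for Sobolev classes go back to Pinsker (1980). For regression with an observed design they are due to Nussbaum (1985) and Golubev and Nussbaum (1990), and for heteroscedastic errors to Efromovich and Pinsker (1996). For an estimated regressor, Mammen, Rothe and Schienle (2012) expand two-stage estimators and identify the first-stage term proportional to $f'$. Wu et al. (2026) give further upper bounds in a related model and leave minimax lower bounds open. We know of no earlier exact minimax constant for (1.1) or for regression on an estimated regressor.

The tools we use are classical. The saddle-point argument extends Pinsker's, and the local formulation follows Golubev (1991). The use of the van Trees inequality follows Gill and Levit (1995) and Belitser and Levit (1995). Sample cloning and selection on an independent sample are as in Nemirovski (2000). Lemma 4.1 is an elementary form of semiclassical calculus (Zworski, 2012).

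## 2 Main results

For a $1$-periodic function $u$ with Fourier coefficients $u_j$, write

$$\|u\|^2=\int_0^1u^2,\qquad \|u\|_s^2=\sum_{j\in\mathbb Z}(1\vee|2\pi j|)^{2s}|u_j|^2 .$$

### 2.1 Lower bound and its attainment

We consider (1.1) under the following conditions, with fixed $Q,L>0$ and $0<\kappa<1$.

(i) The errors $\varepsilon_i,\nu_i$ are independent standard normal, and $\sigma>0$ is fixed and known.

(ii) The function $f$ is $1$-periodic and $\|f\|_\beta\le Q$, where $\beta>3/2$.

(iii) The function $g-\mathrm{id}$ is $1$-periodic and $\|g-\mathrm{id}\|_{\beta_X}\le L$, where $\beta_X>3/2$.

(iv) $g'\ge\kappa$.

Let $\Upsilon$ be the set of pairs $\upsilon=(f,g)$ satisfying (ii)–(iv), with the uniform distance. By the Sobolev embedding, $\Upsilon$ is compact, and convergence in $\Upsilon$ implies uniform convergence of first derivatives. The normalised risk is

$$\mathcal R_n(\widehat f,\upsilon)=n^{2\beta/(2\beta+1)}\,\mathbb E_\upsilon\|\widehat f-f\|^2 .$$

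**Main notations.** For $\upsilon=(f,g)$ put $a=f'$ and $\tau=g'\circ g^{-1}$, so that $1/\tau$ is the design density. The room left for oscillations of order $\beta$ in the two balls is

$$Q_\upsilon^2=Q^2-\|f\|_\beta^2,\qquad
\ell_\upsilon^2=\begin{cases}0,&\beta_X>\beta,\\ L^2-\|g-\mathrm{id}\|_\beta^2,&\beta_X=\beta,\\ \infty,&\beta_X<\beta.\end{cases}$$

Let $d\omega=dx\,d\xi/(2\pi)$ on $[0,1]\times\mathbb R$. For $A>0$, $B\ge0$ and $c\in\mathbb R$, define functions of $(x,\xi)$ by

$$I=(1-ac)^2+\frac{c^2}{\sigma^2},\qquad w=|\xi|^\beta\big(A+B\tau^{2\beta-1}c^2\big)^{1/2},\qquad V_{A,B}=\max_{c}\frac{\tau\,(1-w)_+^2}{I}.$$

With the convention $0\cdot\infty=0$, set

$$\mathtt C(\upsilon)=\inf_{A>0,\ B\ge0}\Big\{AQ_\upsilon^2+B\ell_\upsilon^2+\int V_{A,B}\,d\omega\Big\}. \tag{2.1}$$

**Theorem 2.1.** *Assume (i)–(iv). For every $\upsilon_0\in\Upsilon$ and every neighbourhood $U$ of $\upsilon_0$ in $\Upsilon$,*

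$$\liminf_{n\to\infty}\ \inf_{\widehat f}\ \sup_{\upsilon\in U}\mathcal R_n(\widehat f,\upsilon)\ \ge\ \mathtt C(\upsilon_0),$$

*where the infimum is over all estimators.*

**Theorem 2.2.** *There is a sequence of estimators $\widehat f_n$, depending on $\sigma$ but not on $\beta,\beta_X,Q,L,\kappa$, with the following property. Under (i)–(iv), whenever $\upsilon_n\to\upsilon_0$ in $\Upsilon$,*

$$\limsup_{n\to\infty}\mathcal R_n(\widehat f_n,\upsilon_n)\le\mathtt C(\upsilon_0).$$

**Corollary 2.3.** *Assume (i)–(iv). Let $K\subset\Upsilon$ be nonempty and compact, and let $K^\epsilon$ be its $\epsilon$-neighbourhood in $\Upsilon$. Then*

$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\inf_{\widehat f}\sup_{K^\epsilon}\mathcal R_n(\widehat f,\cdot)
=\lim_{\epsilon\to0}\limsup_{n\to\infty}\sup_{K^\epsilon}\mathcal R_n(\widehat f_n,\cdot)=\sup_K\mathtt C .$$

*In particular, the normalised minimax risk over $\Upsilon$ converges to $\sup_\Upsilon\mathtt C$.*

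To evaluate (2.1), recall Pinsker's constant for radius $q$ and noise level $v$:

$$\mathtt P(q,v)=\big((2\beta+1)q^2\big)^{\frac1{2\beta+1}}\Big(\frac{\beta v}{\pi(\beta+1)}\Big)^{\frac{2\beta}{2\beta+1}}.$$

With integrals over $[0,1]$, put

$$\mathtt C_0(\upsilon)=\mathtt P\Big(Q_\upsilon,\int\tau\Big),\qquad \mathtt C_\infty(\upsilon)=\mathtt P\Big(Q_\upsilon,\int\tau\,(1+\sigma^2a^2)\Big).$$

**Proposition 2.4.** *Let $\upsilon\in\Upsilon$. Then $\mathtt C_0\le\mathtt C\le\mathtt C_\infty$, and the following hold.*

- *If $\beta_X>\beta$, then $\mathtt C=\mathtt C_0$.*
- *If $\beta_X<\beta$, then $\mathtt C=\mathtt C_\infty$.*
- *If $\beta_X=\beta$, $Q_\upsilon>0$ and $f$ is not constant, then $\mathtt C=\mathtt C_0$ if and only if $\ell_\upsilon=0$, and $\mathtt C=\mathtt C_\infty$ if and only if $\ell_\upsilon\ge\ell_*$, where*

$$\ell_*^2=Q_\upsilon^2\,\frac{\int\tau^{2\beta}\sigma^4a^2(1+\sigma^2a^2)^{-1}}{\int\tau\,(1+\sigma^2a^2)} . \tag{2.2}$$

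**Discussion.** The value $\mathtt C_0$ is the classical constant for a known design. Our proofs also give this value when $g$ is revealed: take $m_g=0$ in Section 4.3, and $\widehat g=g$, $\widehat a=0$, $\rho=0$ in Section 4.5.

The value $\mathtt C_\infty$ corresponds to an unrestricted design. Indeed, without any reduction of the design dimension, the semiparametric Fisher information (2.4) of BKS for a basis $\Psi$ equals

$$\sum_i\frac{\Psi(X_i)\Psi(X_i)^\top}{1+\sigma^2f'(X_i)^2},\qquad X_i=g(i/n).$$

So within our range, additional smoothness of the design does not lower the local constant until it reaches the smoothness of $f$. Even at equal smoothness it helps only if $\ell_\upsilon<\ell_*$. Once it exceeds the smoothness of $f$, it removes the entire loss.

Monotonicity is implicit in BKS. Their condition (d), imposed for all $n$, bounds the design density, and for a continuously differentiable $g$ this keeps $|g'|$ away from zero. Periodicity and normality are restrictions of the present paper. We do not evaluate the constant of the sieve maximum likelihood estimator itself. Theorem 2.1 is the limit for any improvement of it.

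### 2.2 Application to the cost of measurement errors

Fix a design $g$ and let $f$ range over its whole ball. By Corollary 2.3, the minimax constant near $g$, divided by the constant for known $g$, is

$$\Pi(g)=\frac{\sup_{\|f\|_\beta\le Q}\mathtt C(f,g)}{\mathtt P(Q,\int\tau)} .$$

Define

$$\Lambda=\max_{\|f\|_\beta\le1}\int\tau f'^2,\qquad S=\frac{\sigma^2Q^2\Lambda}{\int\tau}.$$

**Proposition 2.5.** *Let $g$ satisfy (iii) and (iv), with $\|g-\mathrm{id}\|_{\beta_X}<L$. Then $\Pi(g)=1$ if and only if $\beta_X>\beta$ or $S\le1/(2\beta)$. If $\beta_X<\beta$ and $S>1/(2\beta)$, then*

$$\Pi(g)=\frac{1+S}{2\beta+1}\left(\frac{(2\beta)^{2\beta}}{S}\right)^{1/(2\beta+1)} . \tag{2.3}$$

**Example 2.1.** For the regular design $g=\mathrm{id}$ we have $\tau=1$ and $\Lambda=(2\pi)^{2-2\beta}$. If $\beta_X\le\beta$, the errors in variables leave the minimax constant unchanged exactly when

$$\sigma\le\frac{(2\pi)^{\beta-1}}{Q\sqrt{2\beta}} .$$

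This holds although they strictly increase the local constant at every nonconstant $f$ with $\|f\|_\beta<Q$. For $\beta_X<\beta$ and larger $\sigma$, a least favourable $f$ is a sinusoid of period one plus small fast oscillations. The design then carries a multiple of the same oscillations.

## 3 Numerical illustration

The table evaluates Proposition 2.5 for $\beta=2$ and $3/2<\beta_X<2$. The second row is the share $u_*$ of $Q^2$ that a least favourable function spends on its smooth component. The last row is the factor obtained by inserting the largest possible noise level into Pinsker's formula, which ignores the trade-off.

| $S$ | 1/4 | 1/2 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|---|
| $\Pi$ | 1 | 1.045 | 1.213 | 1.583 | 2.297 | 3.600 |
| $u_*$ | 0 | 0.400 | 0.600 | 0.700 | 0.750 | 0.775 |
| $(1+S)^{4/5}$ | 1.195 | 1.383 | 1.741 | 2.408 | 3.624 | 5.800 |

## 4 Proofs

We first introduce smoothing operators whose frequency response varies with location, and solve the saddle-point problem behind (2.1). The two theorems follow, and then the remaining statements. Constants $C$ do not depend on $n$ or on the bandwidth $h$.

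### 4.1 Main objects

A *symbol* is a real function $m(x,\xi)$, $1$-periodic in $x$ and even in $\xi$, such that $\partial_\xi^km$ is continuous and uniformly $O((1+|\xi|)^{-3/2})$ for $k=0,\dots,3$. Its kernel

$$k_m(x,y)=\frac1{2\pi}\int m(x,\xi)e^{iy\xi}\,d\xi$$

is continuous, even in $y$, and $O((1+|y|)^{-3})$. For $0<h\le1$ and periodic $\eta$, put

$$\mathrm{Op}(m)\eta(x)=\sum_jm(x,2\pi hj)\,\eta_je^{2\pi ijx}=\int_{\mathbb R}k_m(x,y)\,\eta(x-hy)\,dy .$$

For operators depending on $h\to0$, write $T\sim m$ if

$$T\eta(x)=\int_{\mathbb R}k(x,y)\,\eta(x-hy)\,dy$$

with continuous kernels $k$, periodic in $x$, that satisfy $|k|\le C(1+|y|)^{-3}$ and converge uniformly to $k_m$. Let $|T|_x$ be the norm of the functional $\eta\mapsto T\eta(x)$ on $L_2[0,1]$. Thus $\|T\|_{\rm HS}^2=\int_0^1|T|_x^2\,dx$.

Let $D^\beta$ multiply the $j$th Fourier coefficient by $|2\pi j|^\beta$. For a design $g$ let $\mathcal C_g\eta=\eta\circ g$. By a change of variables, $(g'\circ g^{-1})^{-1/2}\mathcal C_g^{-1}$ is unitary. Given a reference design $g_0$, set

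$$m^\circ(t,\zeta)=m\big(g_0(t),\zeta/g_0'(t)\big).$$

The map $m\mapsto m^\circ$ is a bijection of the set of symbols.

### 4.2 Auxiliary lemmas

**Lemma 4.1.** *Let $T\sim m$ and $T_1\sim m_1$.*

*(a) The operator norms of $T$ are bounded, and $T+T_1\sim m+m_1$, $TT_1\sim mm_1$, $T^*\sim m$. If continuous periodic functions $b$ converge uniformly to $b_0$, then $bT\sim b_0m$ and $Tb\sim b_0m$.*

*(b) If $g\to g_0$ in $C^1$ and $T_2\sim m^\circ$, then $\mathcal C_g^{-1}T_2\,\mathcal C_g\sim m$.*

*(c) If $\Delta$ is continuous and periodic with $\|\Delta\|_\infty=o(h)$, then $\eta\mapsto(T\eta)\circ(\mathrm{id}+\Delta)$ also has symbol $m$.*

*(d) $h|T|_x^2\to(2\pi)^{-1}\int m(x,\xi)^2d\xi$ uniformly in $x$. Consequently $h\langle T,T_1\rangle_{\rm HS}\to\int mm_1\,d\omega$.*

*(e) If $T$ is self-adjoint, then $\limsup\|T\|\le\sup|m|$.*

*Proof.* Put $\|k\|_*=\sup(1+y^2)|k(x,y)|$. The definition of $T\sim m$ gives $\|k-k_m\|_*\to0$, and Young's inequality gives $\|T\|\le\pi\|k\|_*$.

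The kernels of $TT_1$, $T^*$, $bT$ and $Tb$ are

$$\int k(x,z)k_1(x-hz,y-z)\,dz,\quad k(x-hy,-y),\quad b(x)k(x,y),\quad k(x,y)b(x-hy).$$

With $\phi=g^{-1}$, the kernels in (b) and (c) are

$$k_2\Big(\phi(x),\frac{\phi(x)-\phi(x-hy)}h\Big)\phi'(x-hy),\qquad k\Big(x+\Delta(x),\,y+\frac{\Delta(x)}h\Big).$$

All of them keep the cubic decay, and converge to the stated kernels by uniform continuity. For (b) we use $k_{m^\circ}(t,y)=g_0'(t)\,k_m(g_0(t),g_0'(t)y)$.

For (d), periodise the kernel. The functional $\eta\mapsto T\eta(x)$ is then represented by a function bounded by $C\|k\|_*/h$, with $L_1$ norm at most $\pi\|k\|_*$. Hence $h|T|_x^2\le C\|k\|_*^2$. Applied to $T-\mathrm{Op}(m)$, this reduces (d) to the Riemann sum $h\sum_jm(x,2\pi hj)^2$. The second assertion follows by integration and polarisation.

For (e), let $N\ge2$. By (a),

$$\limsup\|T\|^N=\limsup\|T^N\|\le\pi\|k_{m^N}\|_*\le C\sup_x\int\big(|m^N|+|\partial_\xi^2m^N|\big)d\xi\le CN^2(\sup|m|)^{N-2},$$

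with $C$ independent of $N$. Take $N$th roots and let $N\to\infty$. □

The minimum of $I$ over $c$ is $(1+\sigma^2a^2)^{-1}$, attained at $c_*=\sigma^2a/(1+\sigma^2a^2)$. Therefore

$$V_{A,0}=\tau(1+\sigma^2a^2)\big(1-\sqrt A|\xi|^\beta\big)_+^2,\qquad V_{A,B}\downarrow\tau\big(1-\sqrt A|\xi|^\beta\big)_+^2\quad(B\to\infty,\ \xi\ne0). \tag{4.1}$$

The limit holds because $w<1$ forces $c\to0$ as $B\to\infty$.

The next lemma supplies an optimal filter $(\lambda,\mu)$ and a least favourable spectrum $(s,c)$. All functions in it are periodic in $x$ and even in $\xi$.

**Lemma 4.2.** *Let $\upsilon\in\Upsilon$.*

*(a) For $A>0$ and $B\ge0$ there are continuous functions $\lambda,\mu$, vanishing for $\sqrt A|\xi|^\beta\ge1$, such that*

$$\tau\{\lambda^2+\sigma^2(a\lambda-\mu)^2\}=V_{A,B},\qquad \frac{(1-\lambda)^2}{A}+\frac{\mu^2}{B\tau^{2\beta-1}}\le|\xi|^{2\beta}. \tag{4.2}$$

*If $B=0$, then $\mu=0$ and the last fraction is omitted.*

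*(b) If $Q_\upsilon>0$, there are $s\ge0$ and a bounded $c$ such that $\sqrt s$ and $c\sqrt s$ are continuous for $\xi\ne0$, vanish for large $|\xi|$, and*

$$\int|\xi|^{2\beta}s\,d\omega=Q_\upsilon^2,\qquad\int\tau^{2\beta-1}|\xi|^{2\beta}c^2s\,d\omega\le\ell_\upsilon^2,\qquad\int\frac{s}{1+sI/\tau}\,d\omega=\mathtt C(\upsilon). \tag{4.3}$$

*If $\ell_\upsilon=0$, then $c=0$.*

*Proof.* Suppose $\sqrt A|\xi|^\beta<1$. The function $c\mapsto(1-w)/\sqrt I$ has a positive maximum $M$. Since $w$ is convex and $\sqrt I$ is strictly convex in $c$, the function $1-w-M\sqrt I$ is strictly concave, so the maximiser is unique. Comparison with $c=0$ shows that it satisfies $I\le1$, and hence $|c|\le\sigma$. It is therefore continuous in $(x,\xi,A,B)$. From now on $c$ denotes this maximiser, and we put $c=0$ where $\sqrt A|\xi|^\beta\ge1$.

(a) Define $\lambda$ and $\mu$ by

$$\lambda=\frac{(1-w)_+(1-ac)}I,\qquad a\lambda-\mu=\frac{(1-w)_+\,c}{\sigma^2I}.$$

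They are continuous, and the identity in (4.2) is immediate. Where $0<w<1$, direct calculation gives

$$\lambda-c\mu=1-w,\qquad \mu=-\frac{(1-w)\,\partial_cI}{2I}.$$

Stationarity in $c$ says that the last expression equals $\partial_cw$. Thus

$$\mu=\frac{|\xi|^{2\beta}B\tau^{2\beta-1}c}{w},\qquad 1-\lambda=w-c\mu=\frac{|\xi|^{2\beta}A}{w},$$

and the inequality in (4.2) is an equality. It extends to $\xi=0$ by continuity. Where $w\ge1$, it reads $1/A\le|\xi|^{2\beta}$, which is true.

(b) Put $s=(\tau/I)(1/w-1)_+$. Danskin's theorem on differentiating a maximum, applied on $|c|\le\sigma$, gives

$$\partial_AV_{A,B}=-|\xi|^{2\beta}s,\qquad\partial_BV_{A,B}=-\tau^{2\beta-1}|\xi|^{2\beta}c^2s . \tag{4.4}$$

Locally in $(A,B)$, these derivatives are bounded and have bounded support in $\xi$. We may therefore differentiate under the integral in (2.1).

Let $0<\ell_\upsilon<\infty$. The objective in (2.1) tends to infinity as $A\to0$, by (4.1), and also as $A\to\infty$ or $B\to\infty$. So it has a minimiser. The first-order conditions are the first two relations in (4.3), with equality in the second if $B>0$. Moreover,

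$$\frac s{1+sI/\tau}=\frac\tau I(1-w)_+=V_{A,B}+w^2s,\qquad\int w^2s\,d\omega=AQ_\upsilon^2+B\ell_\upsilon^2 .$$

This gives the third relation.

If $\ell_\upsilon=\infty$, use the same argument with $B=0$, minimising over $A$ only. If $\ell_\upsilon=0$, then by (4.1) the infimum in (2.1) equals the one obtained by fixing $c=0$ and $B=0$. The argument applies again. □

### 4.3 Proof of Theorem 2.1

Let $a$ and $\tau$ refer to $\upsilon_0=(f_0,g_0)$. If $Q_{\upsilon_0}=0$, then $\mathtt C(\upsilon_0)=0$, so assume $Q_{\upsilon_0}>0$. Take $h=n^{-1/(2\beta+1)}$ and fix $0<\epsilon<\mathtt C(\upsilon_0)$.

**Choice of symbols.** Start from $\sqrt s$ and $c\sqrt s$ in Lemma 4.2(b). Multiply them by a factor slightly below one, cut them off near $\xi=0$, and mollify in $\xi$. We obtain symbols $m_f,m_g$, supported in a band $1/M\le|\xi|\le M$, such that

$$q_f:=\int|\xi|^{2\beta}m_f^2\,d\omega<Q_{\upsilon_0}^2,\qquad q_g:=\int\tau^{2\beta-1}|\xi|^{2\beta}m_g^2\,d\omega<\ell_{\upsilon_0}^2, \tag{4.5}$$

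$$\mathcal B:=\int\frac{m_f^2}{1+J}\,d\omega>\mathtt C(\upsilon_0)-\epsilon,\qquad J:=\frac{(m_f-am_g)^2+m_g^2/\sigma^2}{\tau}. \tag{4.6}$$

Here dominated convergence applies because $m_f^2/(1+J)\le\tau(1+\sigma^2a^2)$. If $\ell_{\upsilon_0}=0$, the second inequality in (4.5) is replaced by $m_g=0$.

If $\ell_{\upsilon_0}>0$, replace $g_0$ by $\theta\,\mathrm{id}+(1-\theta)g_0$ with a small $\theta>0$. The new point is interior to $U$, and (4.5) and the lower bound on $\mathcal B$ persist. In this case we may thus assume $g_0'>\kappa$ and $\|g_0-\mathrm{id}\|_{\beta_X}<L$.

**The prior.** Put $r=m_f/(1+J)$, $\mathcal C=\mathcal C_{g_0}$, and

$$T_f=\mathrm{Op}(m_f)^*,\qquad T_g=\mathrm{Op}(m_g^\circ)^*\,\mathcal C,\qquad R=\mathrm{Op}(r)^* .$$

These operators have finite rank. Their ranges consist of trigonometric polynomials whose frequencies all have order $1/h$. Let $\vartheta$ be a standard normal vector in the span of the ranges of their adjoints. Define

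$$f=f_0+u,\quad u=h^{\beta+1/2}T_f\vartheta,\qquad g=g_0+v,\quad v=-h^{\beta+1/2}T_g\vartheta .$$

We have exactly

$$\|u\|_\beta^2=h\big\|\mathrm{Op}(|\xi|^\beta m_f)^*\vartheta\big\|^2,\qquad
\|v\|_\beta^2=h\big\|\tau^{-1/2}\mathcal C^{-1}\mathrm{Op}(|\zeta|^\beta m_g^\circ)^*\,\mathcal C\vartheta\big\|^2 .$$

By Lemma 4.1, the two operators have symbols $|\xi|^\beta m_f$ and $\tau^{\beta-1/2}|\xi|^\beta m_g$. The means of these Gaussian quadratic forms therefore tend to $q_f$ and $q_g$. Their variances are $O(h)$, since the operator norms are bounded and the squared Hilbert–Schmidt norms are $O(1/h)$.

Let $\Omega_n$ be the event that neither form exceeds its limit by more than a fixed amount, chosen small enough to preserve (4.5). Then $\mathbb P(\Omega_n)\to1$. On $\Omega_n$, the Cauchy–Schwarz inequality for Fourier series gives

$$\|u\|_\infty+\|v\|_\infty=O(h^{\beta-1/2})=o(h),\qquad\|u'\|_\infty+\|v'\|_\infty=O(h^{\beta-3/2})=o(1). \tag{4.7}$$

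Since $u$ has only high frequencies, $\langle f_0,u\rangle_\beta\to0$ uniformly on $\Omega_n$. Hence $\|f\|_\beta\le Q$ for large $n$. If $\beta_X=\beta$, the same argument applies to $g$. If $\beta_X<\beta$, then $\|v\|_{\beta_X}=O(h^{\beta-\beta_X})\to0$. If $\ell_{\upsilon_0}=0$, then $v=0$. Together with (4.7), this shows that $(f,g)\in U$ on $\Omega_n$ for large $n$.

**The Bayes risk.** Given an estimator $\widehat f$, let $\check f$ be its projection on the $L_2$ ball with centre $f_0$ and radius $Q(Mh)^\beta$. On $\Omega_n$ this ball contains $f$, so the projection does not increase the loss. Everywhere,

$$\|\check f-f\|\le(Mh)^\beta(Q+\|u\|_\beta),$$

and $\|u\|_\beta$ has bounded fourth moment. Thus the complement of $\Omega_n$ contributes $o(h^{2\beta})$ to the Bayes risk of $\check f$, uniformly in $\widehat f$. It suffices to bound that Bayes risk from below.

Write $G_i=g(i/n)$ and $F_i=f(G_i)$. The gradient in $\vartheta$ of the joint log-density of $\vartheta$ and the data is

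$$\Sigma=-\vartheta+\sum_i\big(\varepsilon_i\nabla F_i+\sigma^{-1}\nu_i\nabla G_i\big).$$

Integration by parts in $\vartheta$ gives $\mathbb E\langle\check f-f,R\Sigma\rangle=h^{\beta+1/2}\langle T_f,R\rangle_{\rm HS}$. By the Cauchy–Schwarz inequality,

$$h^{-2\beta}\,\mathbb E\|\check f-f\|^2\ge\frac{\big(h\langle T_f,R\rangle_{\rm HS}\big)^2}{h\,\mathbb E\|R\Sigma\|^2}. \tag{4.8}$$

The numerator tends to $(\int m_fr\,d\omega)^2=\mathcal B^2$. In the denominator,

$$\mathbb E\|R\Sigma\|^2=\|R\|_{\rm HS}^2+\mathbb E\sum_i\big(\|R\nabla F_i\|^2+\sigma^{-2}\|R\nabla G_i\|^2\big).$$

Put $x_i=g_0(i/n)$ and $\psi=g\circ g_0^{-1}$, and define

$$E_2=\mathcal C^{-1}T_gR^*,\qquad E_1\eta=(T_fR^*\eta)\circ\psi-(f'\circ\psi)\,E_2\eta .$$

The chain rule and $h^{2\beta+1}=1/n$ give

$$\|R\nabla F_i\|^2=n^{-1}|E_1|_{x_i}^2,\qquad\|R\nabla G_i\|^2=n^{-1}|E_2|_{x_i}^2 .$$

By Lemma 4.1, $E_2\sim m_gr$. Along any sequence of values of $\vartheta$ in $\Omega_n$, (4.7) and Lemma 4.1(c) give $E_1\sim(m_f-am_g)r$. The convergence in Lemma 4.1(d) is therefore uniform on $\Omega_n$. Off $\Omega_n$ we use

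$$h|E_1|_x^2\le C(1+\|f'\|_\infty^2)\le C(1+\|u\|_\beta^2),$$

which contributes $o(1)$ in expectation. The points $x_i$ have limiting density $1/\tau$. Hence

$$h\,\mathbb E\|R\Sigma\|^2\to\int r^2(1+J)\,d\omega=\mathcal B .$$

So the right side of (4.8) tends to $\mathcal B>\mathtt C(\upsilon_0)-\epsilon$, and $\epsilon$ is arbitrary. □

### 4.4 Construction of the estimator

**Three samples.** For $n\ge8$ let $\pi_1=\pi_3=1/\log n$ and $\pi_2=1-\pi_1-\pi_3$. Join $0$ to $Y_i$ by a Brownian bridge on $[0,1]$. Take its increments over consecutive intervals of lengths $\pi_k$, and divide each by its length. Do the same for $Z_i/\sigma$. This produces three independent samples from (1.1), with error variances multiplied by $1/\pi_k$. Averaging the final estimator over this randomisation can only reduce its risk.

For sample $k$, let $\bar Y^{(k)}$ and $\bar Z^{(k)}$ be the periodic step functions equal to $Y_i^{(k)}$ and $Z_i^{(k)}-i/n$ on $((i-1)/n,i/n]$. Their means are $f\circ g$ and $g-\mathrm{id}$, up to a uniform error $O(1/n)$. Their noise parts $\bar\varepsilon$ and $\sigma\bar\nu$ satisfy

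$$\operatorname{Var}\langle\eta,\bar\varepsilon\rangle=\operatorname{Var}\langle\eta,\bar\nu\rangle\le\frac{\|\eta\|^2}{n\pi_k}. \tag{4.9}$$

**Pilot estimates.** Let $\chi$ be a smooth probability density on $[-1,1]$ with compact support. Put $\delta=n^{-1/3}\log n$ and $\chi_\delta=\delta^{-1}\chi(\cdot/\delta)$. Define

$$\widehat F=\chi_\delta*\bar Y^{(1)},\qquad\widehat g=\mathrm{id}+\chi_\delta*\bar Z^{(1)} .$$

If $\widehat g'$ is not everywhere positive, set $\widehat f_n=0$. Otherwise let $\widehat a$ be the derivative of the Fourier partial sum of order $N=\lceil n^{1/6}\rceil$ of $\widehat F\circ\widehat g^{-1}$. Form the corrected responses

$$W^{(k)}=\mathcal C_{\widehat g}^{-1}\bar Y^{(k)}-\widehat a\;\mathcal C_{\widehat g}^{-1}\big(\bar Z^{(k)}+\mathrm{id}-\widehat g\big),\qquad k=2,3 .$$

**Candidates.** For each integer $M\ge2$ consider two sets of symbols vanishing for $|\xi|\ge M$. Those in the first set equal $1$ for $|\xi|\le1/M$, and those in the second equal $0$ there. Choose a countable uniformly dense subset of each, including $0$ in the second. Enumerate, over all $M$, the resulting pairs $(\lambda,\rho)$. For the first $n$ pairs and every $h\in\{1,1/2,\dots,1/n\}$ compute

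$$\widetilde f=\mathrm{Op}(\lambda)W^{(2)}+\mathcal C_{\widehat g}^{-1}\mathrm{Op}(\rho)\bar Z^{(2)} . \tag{4.10}$$

Let $f^\sharp$ be a candidate closest to $W^{(3)}$ in $L_2$. Finally, let $\widehat f_n$ be the projection of $f^\sharp$ on the centred $L_2$ ball of radius $\log n$.

### 4.5 Proof of Theorem 2.2

Write $(f,g)=\upsilon_n$, and let $a$ and $\tau$ refer to $\upsilon_0$. Take $h=1/\lceil n^{1/(2\beta+1)}\rceil$, so that $nh^{2\beta+1}\to1$.

**The pilot.** Over $\Upsilon$, the derivatives of $f\circ g$ and $g$ are uniformly bounded and equicontinuous. So $\widehat F$ and $\widehat g$ have bias $O(\delta)$, and $\widehat g'$ has bias $o(1)$. By (4.9), their pointwise variances are $O(\delta^2/\log^2n)$ and $O(1/\log^2n)$, respectively. A Gaussian tail bound on a grid of polynomial size shows that, with probability at least $1-n^{-2}$,

$$\|\widehat F-f\circ g\|_\infty+\|\widehat g-g\|_\infty\le C\delta,\qquad\|\widehat g'-g'\|_\infty\le\epsilon_n, \tag{4.11}$$

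for a deterministic sequence $\epsilon_n\to0$. The complementary event contributes $O(n^{-2}\log^2n)$ to the mean squared error. We now condition on the first sample and work along an arbitrary sequence of pilots satisfying (4.11). This makes all bounds uniform over such pilots.

By (4.11), $\|\widehat F\circ\widehat g^{-1}-f\|_\infty\le C\delta$. Therefore

$$\|\widehat a-f'\|\le C(N\delta+N^{1-\beta}),\qquad\|\widehat a-f'\|_\infty\le C(N^{3/2}\delta+N^{3/2-\beta})\to0 .$$

Put $\Delta=g\circ\widehat g^{-1}-\mathrm{id}$, so that $\|\Delta\|_\infty\le C\delta$. Then

$$\mathbb EW^{(k)}=f(\mathrm{id}+\Delta)-\widehat a\Delta+O(1/n),$$

and

$$|f(x+\Delta(x))-f(x)-f'(x)\Delta(x)|\le\int_{-C\delta}^{C\delta}|f'(x+y)-f'(x)|\,dy .$$

Since $\|f'(\cdot+y)-f'\|\le C|y|^{(\beta-1)\wedge1}$, we obtain

$$\|\mathbb EW^{(k)}-f\|\le C\big(\delta^{\beta\wedge2}+N\delta^2+N^{1-\beta}\delta+n^{-1}\big)=o(h^\beta). \tag{4.12}$$

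For the last step, note that $\delta=o(h)$, that $N\delta^2=O(n^{-1/2}\log^2n)$, and that $(\beta+1)/6>\beta/(2\beta+1)$ for $\beta>1$.

**A good candidate.** Fix $\epsilon>0$, $A>0$ and $B\ge0$, with $B=0$ if $\beta_X<\beta$. Take $(\lambda,\mu)$ from Lemma 4.2(a), and multiply $(1-\lambda,\mu)$ by a continuous cutoff that vanishes near $\xi=0$. This preserves the inequality in (4.2), and a narrow cutoff changes the integral of the left side of the identity arbitrarily little. Next approximate $(\lambda,\mu^\circ)$ uniformly by a pair from our list, with $M$ fixed and large.

We obtain a listed pair $(\lambda,\rho)$ such that, with $\mu$ now defined by $\mu^\circ=\rho$,

$$m_1^2+m_2^2\le1+\epsilon,\qquad m_1=\frac{1-\lambda}{\sqrt A\,|\xi|^\beta},\qquad m_2=\frac{\mu}{\sqrt B\,\tau^{\beta-1/2}|\xi|^\beta}, \tag{4.13}$$

$$\int\tau\{\lambda^2+\sigma^2(a\lambda-\mu)^2\}\,d\omega\le\int V_{A,B}\,d\omega+\epsilon . \tag{4.14}$$

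Both $m_1$ and $m_2$ are symbols. If $B=0$, take $\rho=0$ and omit all terms with index 2 below. For large $n$ this pair, with our $h$, defines one of the candidates $\widetilde f$.

**Its bias.** Write $\mathcal C=\mathcal C_{\widehat g}$ and $\widehat\tau=\widehat g'\circ\widehat g^{-1}$. Let the superscript $>$ denote the projection on frequencies with $|2\pi hj|>1/M$. By (4.10) and (4.12), up to $o(h^\beta)$ in $L_2$,

$$\mathbb E\widetilde f-f=\big(\mathrm{Op}(\lambda)f-f\big)+\mathcal C^{-1}\mathrm{Op}(\rho)(g-\mathrm{id})=h^\beta\big(-\sqrt A\,T_1\eta_1+\sqrt B\,T_2\eta_2\big),$$

where

$$T_1=\mathrm{Op}(m_1),\qquad\eta_1=D^\beta f^>,$$

$$T_2=B^{-1/2}\,\mathcal C^{-1}\mathrm{Op}(|\zeta|^{-\beta}\rho)\,\mathcal C\,\widehat\tau^{1/2},\qquad\eta_2=\widehat\tau^{-1/2}\mathcal C^{-1}D^\beta(g-\mathrm{id})^> .$$

Lemma 4.1 gives $T_2\sim m_2$. By (4.13) and Lemma 4.1(e),

$$\limsup\|T_1T_1^*+T_2T_2^*\|\le1+\epsilon .$$

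Each Fourier coefficient of $f$ converges to that of $f_0$, and $\|f\|_\beta\le Q$. Hence $\limsup\|\eta_1\|^2\le Q_{\upsilon_0}^2$. Also $\|\eta_2\|=\|D^\beta(g-\mathrm{id})^>\|$. If $\beta_X=\beta$, the same argument gives $\limsup\|\eta_2\|^2\le\ell_{\upsilon_0}^2$. If $\beta_X>\beta$, then $\|\eta_2\|=O(h^{\beta_X-\beta})\to0$. In all cases,

$$\limsup h^{-2\beta}\|\mathbb E\widetilde f-f\|^2\le(1+\epsilon)\big(AQ_{\upsilon_0}^2+B\ell_{\upsilon_0}^2\big). \tag{4.15}$$

**Its variance.** Let $\mathcal U=\widehat\tau^{-1/2}\mathcal C^{-1}$, which is unitary. Then

$$\widetilde f-\mathbb E\widetilde f=T_3\,\mathcal U\bar\varepsilon+\sigma T_4\,\mathcal U\bar\nu,$$

where

$$T_3=\mathrm{Op}(\lambda)\,\widehat\tau^{1/2}\sim\sqrt\tau\,\lambda,\qquad T_4=\big\{\mathcal C^{-1}\mathrm{Op}(\rho)\,\mathcal C-\mathrm{Op}(\lambda)\,\widehat a\big\}\widehat\tau^{1/2}\sim\sqrt\tau\,(\mu-a\lambda).$$

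By (4.9), the integrated variance is at most $(\|T_3\|_{\rm HS}^2+\sigma^2\|T_4\|_{\rm HS}^2)/(n\pi_2)$. Since $\pi_2\to1$, Lemma 4.1(d) and (4.14) give

$$\limsup h^{-2\beta}\,\mathbb E\|\widetilde f-\mathbb E\widetilde f\|^2\le\int V_{A,B}\,d\omega+\epsilon . \tag{4.16}$$

**Selection.** Let $H$ be the maximum of $|\langle e,W^{(3)}-f\rangle|$ over the normalised nonzero differences $e$ of two candidates. There are at most $n^4$ of these, and they are independent of the third sample. By (4.9), (4.12) and the Gaussian maximal inequality,

$$\mathbb EH^2\le o(h^{2\beta})+Cn^{-1}\log^2n=o(h^{2\beta}).$$

The definition of $f^\sharp$ gives

$$\|f^\sharp-f\|^2-\|\widetilde f-f\|^2\le2\langle f^\sharp-\widetilde f,\,W^{(3)}-f\rangle\le2H\big(\|f^\sharp-f\|+\|\widetilde f-f\|\big).$$

Hence $\|f^\sharp-f\|\le\|\widetilde f-f\|+2H$. The final projection does not increase the loss once $\log n\ge Q$. Combine this with (4.15) and (4.16), let $\epsilon\to0$, and take the infimum over $A$ and $B$. □

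### 4.6 Proof of Corollary 2.3

The set $K^\epsilon$ is a neighbourhood of every point of $K$, so Theorem 2.1 gives the lower bound. If the upper bound failed, there would be $n_j\to\infty$ and points approaching $K$ whose normalised risks at sample size $n_j$ exceed $\sup_K\mathtt C$ by a fixed amount. A subsequence of these points converges to a point of $K$, which contradicts Theorem 2.2. For $K=\Upsilon$ we have $K^\epsilon=\Upsilon$. □

### 4.7 Proof of Proposition 2.4

We have

$$\frac1{2\pi}\int_{\mathbb R}\big(1-\sqrt A|\xi|^\beta\big)_+^2\,d\xi=\frac{2\beta^2A^{-1/(2\beta)}}{\pi(\beta+1)(2\beta+1)} .$$

The infimum over $A$ of $Aq^2$ plus $v$ times this expression is $\mathtt P(q,v)$. By (4.1), it follows that $\mathtt C_0\le\mathtt C\le\mathtt C_\infty$, with equality on the left if $\ell_\upsilon=0$ and on the right if $\ell_\upsilon=\infty$.

Now let $\beta_X=\beta$ and $Q_\upsilon>0$, with $f$ nonconstant. If $\ell_\upsilon>0$, the infimum in (2.1) is attained at a finite $(A,B)$. Where $a\ne0$ and $\sqrt A|\xi|^\beta<1$, the derivative of $(1-w)^2/I$ at $c=0$ is nonzero. So $V_{A,B}$ strictly exceeds the limit in (4.1) on a set of positive measure, and $\mathtt C>\mathtt C_0$.

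The objective in (2.1) is convex in $(A,B)$, because $w^2$ is affine in $(A,B)$ for fixed $c$ and $t\mapsto(1-\sqrt t)_+^2$ is convex. Let $A_*$ be its minimiser on the line $B=0$. Then $\mathtt C=\mathtt C_\infty$ if and only if the derivative in $B$ at $(A_*,0)$ is nonnegative. At that point,

$$c=c_*\ \text{ where } s>0,\qquad s=\tau(1+\sigma^2a^2)\big(A_*^{-1/2}|\xi|^{-\beta}-1\big)_+,\qquad\int|\xi|^{2\beta}s\,d\omega=Q_\upsilon^2 .$$

By (4.4), the derivative equals $\ell_\upsilon^2-\ell_*^2$. □

### 4.8 Proof of Proposition 2.5

Taking $f=0$ shows that $\Pi(g)\ge1$. Equality holds for $\beta_X>\beta$, by Proposition 2.4.

Among functions with $\|f\|_\beta^2=uQ^2$, where $0\le u\le1$, the largest value of $\mathtt C_\infty(f,g)/\mathtt P(Q,\int\tau)$ is

$$\varphi(u)=\big\{(1-u)(1+Su)^{2\beta}\big\}^{1/(2\beta+1)} .$$

It is attained at $f=Q\sqrt u\,f_1$, where $f_1$ is a maximiser in the definition of $\Lambda$. The function $\log\varphi$ is strictly concave, and its derivative at zero has the sign of $2\beta S-1$.

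If $S\le1/(2\beta)$, then $\varphi\le1$, and $\mathtt C\le\mathtt C_\infty$ gives $\Pi(g)=1$. If $S>1/(2\beta)$, then $\varphi$ is largest at

$$u_*=\frac{2\beta S-1}{(2\beta+1)S}.$$

The value $\varphi(u_*)>1$ is the right side of (2.3). This settles the case $\beta_X<\beta$.

Finally, let $\beta_X=\beta$ and $S>1/(2\beta)$, and take $f=Q\sqrt u\,f_1$. As $u\to0$, (2.2) gives $\ell_*\to0$, while $\ell_\upsilon>0$ is fixed. For small $u>0$ we therefore have $\mathtt C(f,g)=\mathtt C_\infty(f,g)$, and so $\Pi(g)\ge\varphi(u)>1$. □
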